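\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{Order-optimal local synchrony in networks of delayed pulse coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine, up to a constant factor, how closely neighboring pulse coupled oscillators can be kept in step when their periods wander by up to $\rho$ and their delays jitter by up to $U$, in the regime where neighbors begin and remain less than one signal delay apart. On every connected undirected graph of diameter $D\ge5$, the best worst-case offset is of order $(U+\rho)[1+\log D/\log(2+U/\rho)]$. It is attained by oscillators that process only the first anonymous signal of each cycle, using a staircase phase resetting curve tuned to $U$ and $\rho$. At a comparable firing rate, it cannot be improved by memory, messages or frequency adjustment. An affine response allows offsets of order $\rho\sqrt D$, while a smooth, strongly convex response started from synchrony already gives logarithmic growth. Finally, when the natural frequencies are constant and slightly below nominal, a frequency response with decaying gain removes the dependence on $D$ in the long run. It yields exact synchrony if all delays take their nominal value.
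\end{abstract}

\maketitle

Pulse coupled oscillators (PCOs) keep time together while exchanging nothing but identical pulses \cite{MS}. This economy has made them both a standard model of biological rhythms and a basis for synchronizing wireless sensor networks \cite{HS}.

The engineering application requires guarantees in the presence of delays and complicated topologies, and several families of identical oscillators now provide them \cite{NF1,NF2,KBTK}. Nishimura \cite{Nishimura} brought unequal frequencies into this setting. His oscillators adjust their frequencies slowly and have a quiescent period, so that each processes only the first signal of a round. His analysis of exact synchrony assumes fixed natural frequencies and a single fixed delay, and unequal delays are examined numerically.

However, the frequencies of real oscillators wander and real delays fluctuate. Exact synchrony is then lost, and what matters to a radio sharing time slots is the \emph{local skew}, the largest offset between neighbors. For computers exchanging messages, Fan and Lynch \cite{FL} discovered that the local skew must grow with the diameter $D$ of the network. Lenzen, Locher and Wattenhofer \cite{LLW} showed that the optimal growth is logarithmic. Their algorithm and its descendants \cite{KO,PALS,TRIX,Lenzen} compare the neighbor furthest ahead with the neighbor furthest behind, and hold a node back for the sake of the latter. Simply copying the neighbor furthest ahead allows a skew proportional to $D$. This suggests that a quiescent oscillator, which ignores every signal after the first, should scale poorly.

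The main contribution of this paper is a proof that it need not. In the regime where the local skew is smaller than the delay, one fixed phase resetting curve, applied to one anonymous signal per cycle, comes within a constant factor of the best local skew of any rule with a comparable firing rate. This holds on every connected undirected graph of diameter at least five, and for every ratio of jitter to frequency error.

In particular, we first reduce the response of a single oscillator to a recursion and show that affine responses let disturbances pile up. We then control a staircase response by tracing a chain of dependencies backward in time, and show by a different argument that smooth curvature also produces a logarithm. Next, we prove the matching lower bound. Finally, we show that frequency adjustment removes the logarithm when the natural frequencies are steady.

Following \cite{Nishimura}, consider oscillators on a finite connected undirected graph of diameter $D\ge1$, where $N(i)$ denotes the neighbors of $i$. Oscillator $i$ has phase $\phi_i\in[0,1]$ with $d\phi_i/dt=\omega_i(t)$. On reaching $1$ it fires and resets to $0$, and we write $t_i^0,t_i^1,\dots$ for its firing times. The $n$th signal of $j$ reaches its neighbor $i$ after a delay $\tau+b_{ji}+\xi_{ji}^n$. We assume only that
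\begin{equation}
1\le\frac1{\omega_i(t)}\le1+\rho,\quad 0\le b_{ji}\le\Delta,\quad 0\le\xi_{ji}^n\le U,
\label{noise}
\end{equation}
with $0<\rho\le\frac17$. The fixed delays $b_{ji}$ need not be symmetric, and the speeds and jitters may be chosen by an adversary.

When a signal arrives, the oscillator resets its phase to $f(\phi_i)$ and then ignores all signals for a quiescent time $q$. We take $\tau\le\frac16$ and $2\tau\le q\le\frac12$. No signals precede round $0$. The resetting curves have the form
\[
f(\phi)=\phi+h(\tau-\phi),
\]
where $h$ is nondecreasing and $1$-Lipschitz, with $h(0)=0$. Thus a signal that seems early by $x$ advances the phase by $h(x)$. Our principal example is the staircase with step $p$:
\begin{equation}
h(x)=\left\{
\begin{array}{cl}
0&:x\le0\\
x-kp&:2kp\le x\le(2k+1)p\\
kp&:(2k-1)p\le x\le2kp,
\end{array}\right.
\label{stair}
\end{equation}
for integers $k\ge0$. The local skew in round $n$ is $s^n=\max_i\max_{j\in N(i)}|t_i^n-t_j^n|$. We prove five statements about it.

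\emph{(i) The staircase.} Let $p=4U+80\rho$, $\sigma=p/(40\rho)$, $H=(1+\Delta/p)D$ and
\begin{equation}
S=\Delta+2p\left(2+\lceil\log_\sigma 2H\rceil\right).
\label{S}
\end{equation}
If $s^0+S+\Delta+U<\tau$, then
\[
s^n\le s^0+S\ \text{ for all }n,\qquad \limsup_{n\to\infty}s^n\le S.
\]

\emph{(ii) Optimality.} Let $D\ge5$, $\Delta=0$ and $s^0=0$. Consider any deterministic rule for choosing firing times by a clock of speed $\omega_i(t)$. The oscillators may have unlimited memory, know the graph, identify and time every signal, and attach messages to their own. Suppose that, for all speeds and jitters obeying Eq.~(\ref{noise}), each oscillator's firings are at least $\frac12$ apart and $s^n\le S'<\tau-U$. Then
\begin{equation}
S'\ge\frac\gamma5\left(1+\left\lfloor\log_{K+1}\frac D5\right\rfloor\right),
\label{lower}
\end{equation}
where $\gamma=\max\{U/2,\rho/8\}$ and $K=\lceil8\gamma/\rho\rceil$.

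Since $\sigma=2+U/(10\rho)$ and $K+1\le2+4U/\rho\le\sigma^7$, the bounds (\ref{S}) and (\ref{lower}) agree up to an absolute constant when $\Delta=0$. Both are of order
\[
(U+\rho)\left[1+\frac{\log D}{\log(2+U/\rho)}\right].
\]

\emph{(iii) Affine responses.} If $h(x)=\alpha x$ with $0<\alpha\le1$, then frequency wander alone can drive the local skew from $0$ to at least $\min\{\tau,\rho\sqrt{D-1}/32\}$.

\emph{(iv) Convex responses.} Let $h$ be convex and differentiable, with $h'\ge\alpha>0$ everywhere and $h''\ge\beta>0$ on $[0,\tau]$. Let $\Delta=0$ and $s^0=0$, and put $\delta=U+2\rho$ and $\kappa=\alpha^{-1}\sqrt{8\delta/\beta}$. Then for all $n$,
\begin{equation}
s^n\le\kappa\left(2+\lceil\log_2D\rceil\right),
\label{convex}
\end{equation}
provided the right side is less than $\tau-2\delta$.

\emph{(v) Frequency adjustment.} In the setting of (i), suppose that speeds change only by adjustment. During cycle $n$, oscillator $i$ has speed $1/P_i^n$ and makes a phase advance $h_i^n$. At the end of the cycle it sets
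\begin{equation}
P_i^{n+1}=P_i^n\left(1-\frac{h_i^n}{n+n_0+1}\right).
\label{freq}
\end{equation}
Assume that $P_i^0\in[1,1+\rho]$, and that $n_0\ge1$ satisfies $n_0(P_i^0-1)\ge t_i^0-\min_jt_j^0$ for all $i$. Then the frequencies converge to a common value and
\begin{equation}
\limsup_{n\to\infty}s^n\le\Delta+4p,
\label{flat}
\end{equation}
which is independent of $D$. If, moreover, every delay equals $\tau$, then $s^n\to0$.

Notice that the staircase depends on $\tau$, $U$ and $\rho$, but not on the graph or on $\Delta$. The fixed differences among delays are not multiplied by $\log D$, and the hypothesis of (i) admits diameters exponentially large in $\tau/p$. The additive role of fixed errors, and the benefit of steady frequencies, parallel results of Lenzen \cite{Lenzen} for nodes that monitor all of their neighbors.

We begin with a single oscillator $i$, in a round where
\begin{equation}
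s^n+\Delta+U<\tau.
\label{regular}
\end{equation}
Every signal of this round reaches $i$ during $(t_i^n,t_i^n+2\tau)$. The first is processed, and the rest fall in the quiescent period. That period ends before $t_i^n+\frac56$, and hence before the next firing, since the phase advance is at most $\tau\le\frac16$.

Let $y_i^n=(1+\rho)n-t_i^n$, so that larger values mean earlier firing, and define the \emph{lag}
\[
R_i(y)=\max_{j\in N(i)}(y_j-b_{ji})-y_i.
\]
The first signal arrives a time $a=\tau-R_i(y^n)+\xi$ after $i$ fires, for some $\xi\in[0,U]$. It finds $i$ at a phase $\phi$ with $0\le a-\phi\le\rho$. Writing $x_i^n=\tau-\phi$, the cycle lasts between $1-h(x_i^n)$ and $(1+\rho)[1-h(x_i^n)]$. Therefore
\begin{equation}
\begin{gathered}
y_i^{n+1}=y_i^n+h(x_i^n)+w_i^n,\\
|x_i^n-R_i(y^n)|\le U+\rho,\qquad|w_i^n|\le\rho.
\end{gathered}
\label{rec}
\end{equation}
Without errors this is the map $F(y)_i=y_i+h(R_i(y))$. This map preserves order and commutes with adding constants, so it does not increase distances in the maximum norm.

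Our upper bounds on $s^N$ will use Eq.~(\ref{rec}) only for $n<N$, and each implies Eq.~(\ref{regular}) in round $N$. We may thus generate the firing times round by round and obtain Eq.~(\ref{regular}) for all rounds by induction. Every signal then falls in the window of its own round, so the times generated are those of the actual system.

Now consider the affine response of (iii). The inhibitory part of the curve in \cite{Nishimura} is of this kind, up to a constant that delays all oscillators equally. Choose one end of a diameter, and let layer $c$ consist of the oscillators at distance $c$ from it. We perturb the system by \emph{stalls}. A clock runs at unit speed, except that the stretch from $\frac13$ to $\frac{11}{24}$ clock units after a firing takes an extra time of at most $\rho/8$. This respects Eq.~(\ref{noise}), and the stall occurs after all signals of the round have arrived.

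Start from synchrony with all delays equal to $\tau$, and suppose that the skew stays below $\tau$. In round $n$, stall layers $c_n,\dots,D$ by $\rho/8$, where $c_n\ge2$. Each layer then fires as a unit. Let $g_c^n$ be the time by which layer $c$ follows layer $c-1$. By induction these gaps are nonnegative, $g_1^n=0$, and
\[
g_c^{n+1}=(1-\alpha)g_c^n+\alpha g_{c-1}^n+\tfrac\rho8\,\mathbf 1[c=c_n]
\]
for $c\ge2$. If $B_m$ is binomial with parameters $m$ and $\alpha$, then
\[
g_D^{D-1}=\frac\rho8\sum_{m=0}^{D-2}\Pr(B_m=D-c_{D-2-m}).
\]
For $m\ge1$, Chebyshev's inequality places probability at least $\frac34$ on at most $3\sqrt m$ values of $B_m$. Choosing $D-c_{D-2-m}$ to be the most likely value makes every term at least $1/(4\sqrt{D-1})$, which proves (iii).

The affine response fails because all disturbances travel at the same speed, so a new one can always be placed on top of the old ones. To show that this cannot continue under other responses, we use the potentials of gradient clock synchronization \cite{LLW,KO}. For a slope $e\ge0$, give the link from $j$ to $i$ the length $e+b_{ji}$, and let $\ell_e(j,i)$ be the length of a shortest path from $j$ to $i$. Define
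\[
Z_{e,i}^n=\max_j\,[y_j^n-\ell_e(j,i)],\qquad
\Psi_e^n=\max_i\,[Z_{e,i}^n-y_i^n],
\]
where both maxima run over all oscillators. Thus $\Psi_e^n\ge0$ is the largest amount by which an offset exceeds slope $e$. It decreases with $e$ and vanishes for $e\ge s^n$. Moreover,
\begin{equation}
s^n\le\Delta+e+\Psi_e^n,
\label{skew}
\end{equation}
and the triangle inequality gives
\begin{equation}
Z_{e,j}^n\le Z_{e,i}^n+\ell_e(j,i).
\label{tri}
\end{equation}

We now prove (i). We use only that $|x_i^n-R_i(y^n)|\le p/4$ and $|w_i^n|\le r$ for some $r\le p/80$; for the present, $r=\rho$. Let $e_k=(2k-\frac12)p$, for $k\ge1$, be the center of the $k$th flat part of the staircase, and abbreviate the subscript $e_k$ to $k$. Since $h$ is nondecreasing and $1$-Lipschitz,
\[
-(e_k-\tfrac p2-x)_+\le h(x)-kp\le(x-e_k-\tfrac p2)_+,
\]
where $x_+=\max\{x,0\}$. Substituting in Eq.~(\ref{rec}) gives, for every $i$ and every $j\in N(i)$,
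\begin{align}
y_i^{n+1}&\le kp+r+Z_{k,i}^n,\label{up}\\
y_i^{n+1}&\ge kp-r+\min\{y_i^n,\ y_j^n-b_{ji}-e_k+\tfrac p4\}.\label{down}
\end{align}
Equations (\ref{tri}) and (\ref{up}) show that $Z_{k,i}$ increases by at most $kp+r$ per round. Hence for $m\le n$,
\begin{equation}
y_j^n\le Z_{k,j}^m+(n-m)(kp+r).
\label{speed}
\end{equation}
Equation (\ref{down}) says that an oscillator either advances at rate $kp$, or follows its neighbor more closely than slope $e_k$ requires. These two alternatives take the place of information about slower neighbors.

Fix $k\ge2$ and a round $n$, and choose $j$ and $i$ with
\[
\Psi_k^n=y_j^n-y_i^n-\ell_k(j,i).
\]
Fix a shortest path from $j$ to $i$, and let $d$ be its number of links. The same path is longer by $2pd$ at the next level, so
\begin{equation}
\Psi_k^n\le\Psi_{k+1}^n+2pd.
\label{next}
\end{equation}

Place a marker at $i$ in round $n$ and move it backward in time, stopping when it reaches either $j$ or round $0$. At each step, apply Eq.~(\ref{down}) to the marked oscillator and its predecessor on the path. The marker stays if the first term attains the minimum, and otherwise moves to the predecessor. If the marker is at $v$ in round $m$, having moved $\mu$ times, then
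\begin{equation}
y_i^n\ge y_v^m-\ell_k(v,i)+(n-m)(kp-r)+\frac{\mu p}4.
\label{marker}
\end{equation}

We compare this with two upper bounds on $y_j^n$, using $\ell_k(j,v)+\ell_k(v,i)=\ell_k(j,i)$. First, Eq.~(\ref{tri}) gives $Z_{k,j}^m\le y_v^m+\Psi_k^m+\ell_k(j,v)$. Together with Eqs.~(\ref{speed}) and (\ref{marker}), this yields
\begin{equation}
\Psi_k^n\le\Psi_k^m+2r(n-m)-\frac{\mu p}4.
\label{short}
\end{equation}
Second, the definitions of the potentials give
\[
Z_{k-1,j}^m\le y_j^m+\Psi_{k-1}^m
\le y_v^m+\Psi_k^m+\ell_k(j,v)+\Psi_{k-1}^m.
\]
Using Eq.~(\ref{speed}) at level $k-1$ then yields
\begin{equation}
\Psi_k^n\le\Psi_k^m+\Psi_{k-1}^m-(n-m)(p-2r).
\label{young}
\end{equation}
At a peak of $\Psi_k$, Eq.~(\ref{young}) limits how long the marker can travel. Equation (\ref{short}) then limits how many links it can cross.

To make this precise, let $k_0\ge1$ be the first level with $e_{k_0}\ge s^0$, so that $\Psi_k^0=0$ for $k\ge k_0$. Fix a final round $N$ and put $A_k=\max_{n\le N}\Psi_k^n$. For $k>k_0$, choose $n$ with $\Psi_k^n=A_k$, and let $m$ be the round in which the marker stops. Equation (\ref{young}) gives
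\[
n-m\le A_{k-1}/(p-2r).
\]
If $m=0$, Eq.~(\ref{short}) gives $A_k\le2r(n-m)$. Otherwise the marker has reached $j$, so $\mu=d$ and Eq.~(\ref{short}) gives $pd\le8r(n-m)$. Equation (\ref{next}) then gives $A_k\le A_{k+1}+16r(n-m)$. In either case,
\begin{equation}
A_k\le A_{k+1}+\frac{20r}pA_{k-1}.
\label{levels}
\end{equation}

Since $A_k=0$ for large $k$, we can solve Eq.~(\ref{levels}) by downward induction. If $A_{k+1}\le A_k/2$, then
\begin{equation}
A_k\le\frac{40r}pA_{k-1}\le\frac12A_{k-1}.
\label{decay}
\end{equation}
So Eq.~(\ref{decay}) holds for all $k>k_0$, and with $r=\rho$ each level reduces the excess by the factor $\sigma$.

It remains to bound the first level. A shortest path at any level $k\ge1$ satisfies $de_k\le D(e_k+\Delta)$, and so has at most $H$ links. The reasoning of Eq.~(\ref{next}) gives $A_{k_0}\le A_{k_0+1}+2pH$, and therefore $A_{k_0}\le4pH$. With $l=\lceil\log_\sigma2H\rceil$ we obtain $A_{k_0+l}\le2p$, and Eq.~(\ref{skew}) gives
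\[
s^N\le\Delta+e_{k_0}+2pl+2p\le s^0+S.
\]
This is the first part of (i).

For the second part, redefine $A_k=\limsup_n\Psi_k^n$. These numbers are finite and vanish for large $k$, because the skew is bounded. Fix $k\ge2$ and $\epsilon>0$. There are arbitrarily large $n$ with $\Psi_k^n\ge A_k-\epsilon$ such that, from round $n/2$ on, the potentials at levels $k-1$, $k$ and $k+1$ exceed their upper limits by at most $\epsilon$. For large $n$, Eq.~(\ref{young}) prevents the marker from surviving back to round $\lceil n/2\rceil$. It therefore reaches $j$ in some round $m>n/2$, and
\[
n-m\le\frac{A_{k-1}+3\epsilon}{p-2r},\qquad pd\le8r(n-m)+8\epsilon.
\]
Applying Eq.~(\ref{next}) and letting $\epsilon\to0$ gives Eqs.~(\ref{levels}) and (\ref{decay}) for every $k\ge2$. The preceding calculation now applies with $k_0=1$ and gives $\limsup s^n\le S$. This completes the proof of (i).

The corners of the staircase are not needed for logarithmic growth, as (iv) shows. Its proof is a discrete smoothing estimate in the spirit of \cite{BC}. A related logarithm appears in the velocities of forced Lagrangian minimizers \cite{KKS}.

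Take the hypotheses of (iv), and let $u^{m+1}=F(u^m)$ be an error-free trajectory. Define a stochastic matrix $Q_m$ whose $i$th row puts weight $h'(R_i(u^m))$ on a neighbor maximizing $u_j^m$, and the remaining weight on $i$. For any vector $z$, writing $R=R_i(u^m)$,
\begin{multline}
[F(z)-F(u^m)-Q_m(z-u^m)]_i\\
\ge h(R_i(z))-h(R)-h'(R)[R_i(z)-R]\ge0.
\label{breg}
\end{multline}
Taking $z=u^{m-1}$ shows that the increments $v_i^m=h(R_i(u^m))$ obey $v^m\le Q_mv^{m-1}$. In particular, $F$ never increases the largest lag.

Suppose that $u^0$ has lags at most $\tau$, and that its excess over some slope $e\ge0$ is at most $A$. Let $z^0$ be its envelope $Z_e$, and let $z^{m+1}=F(z^m)$. All lags of $z^m$ are at most $e$, and $W^m=z^m-u^m$ has entries in $[0,A]$. Put $E_i^m=[v_i^m-h(e)]_+^2$, so that
\[
\alpha^2[R_i(u^m)-e]_+^2\le E_i^m\le[R_i(u^m)-e]_+^2.
\]
With $z=z^m$, the middle expression in Eq.~(\ref{breg}) is at least $\frac\beta2(R-e)_+^2$. Hence $W^{m+1}\ge Q_mW^m+\frac\beta2E^m$, while Jensen's inequality gives $E^m\le Q_mE^{m-1}$. By induction, $W^{m+1}\ge\frac\beta2(m+1)E^m$, and thus
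\[
R_i(u^m)\le e+\frac1\alpha\sqrt{\frac{2A}{\beta(m+1)}}.
\]
For $m=\lfloor A/(4\delta)\rfloor$, the right side is at most $e+\kappa$.

Now suppose that Eq.~(\ref{convex}) holds before round $N$. Each true step differs from $F$ by at most $\delta$, and so raises the largest lag by at most $2\delta$. All lags are therefore at most $\tau$ through round $N$. Let $A(e)=\max_{n\le N}\Psi_e^n$ and $m=\lfloor A(e)/(4\delta)\rfloor$. For $m\le n\le N$, the vector $y^n$ is within $m\delta$ of $F^m(y^{n-m})$, whose lags are at most $e+\kappa$. For $n<m$, it is within $m\delta$ of the constant vector $y^0$. Consequently,
\[
A(e+\kappa)\le2m\delta\le A(e)/2.
\]
Since $A(0)\le\kappa D+A(\kappa)$, we get $A(0)\le2\kappa D$, and so $A(l\kappa)\le2\kappa$ for $l=\lceil\log_2D\rceil$. Equation (\ref{skew}) gives Eq.~(\ref{convex}) in round $N$, proving (iv).

Could a more capable oscillator do substantially better than the staircase? To prove (ii), we adapt the shifting constructions of \cite{FL,MT,LLW} to rounds of firing. We again use layers and stalls, with a default jitter of $U/2$. By hypothesis, all signals of a round reach an oscillator after it fires and before its stall begins, and the stall ends before it fires again. An oscillator's observations therefore consist of the messages it receives and their arrival times relative to its own firings. The observations through round $n$ determine its next message, and they determine $t_i^{n+1}-t_i^n$ apart from the added stall.

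Fix a target round $N$. Consider a segment of the chosen diameter, running from layer $c$ to layer $c+5\lambda$, and a trajectory with no stalls and default jitter from round $N-(K+1)\lambda$ onward. We claim that the absolute offset between the ends of the segment in round $N$ can be increased by $\gamma\lambda$, while keeping default conditions from round $N-\lambda$ onward.

Call layers $c+2\lambda$ through $c+3\lambda$ the \emph{slab}. Let $\psi$ be $0$ on one side of the slab and $\gamma\lambda$ on the other, changing by $\gamma$ per layer across it. Give the larger value to the end of the segment that fires later in round $N$. Let $\theta_n$ rise linearly from $0$ in round $N-(K+1)\lambda$ to $1$ in round $N-\lambda$, and be constant otherwise. In round $n$, stall oscillator $i$ by
\[
(\theta_{n+1}-\theta_n)\psi_i\le\gamma/K\le\rho/8.
\]
If $\gamma=U/2$, conceal these stalls by setting
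\[
\xi_{ji}^n=U/2-\theta_n(\psi_j-\psi_i)\in[0,U]
\]
in rounds $n<N-\lambda$. Otherwise $K=1$, and we leave the jitter alone. In both cases, no observation changes through round $N-2\lambda$.

An oscillator whose earlier observations are unchanged fires in round $n$ at its old time plus $\theta_n\psi_i$, and sends its old message. Outside the slab, each oscillator has the same value of $\psi$ as all its neighbors. Changes in observations thus begin only in the slab and spread by at most one link per round. The ends of the segment are $2\lambda$ links from the slab, so their observations are unchanged through round $N-1$. Their offset in round $N$ grows by exactly $\gamma\lambda$, which proves the claim.

The claim raises the offset per link along the segment by $\gamma/5$. Divide the segment into $K+1$ equal parts. One of them has at least the same absolute offset per link, and the claim applies to it with $\lambda/(K+1)$ in place of $\lambda$. Let $L=\lfloor\log_{K+1}(D/5)\rfloor$ and $N\ge(K+1)^{L+1}$. Starting from the default trajectory, we can apply the claim with $\lambda=(K+1)^L,\dots,K+1,1$ in turn. Some link then has an offset of at least $(L+1)\gamma/5$, which is Eq.~(\ref{lower}). The construction can be repeated in later windows, so the same bound applies to the worst-case $\limsup s^n$.

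This lower bound covers frequency adjustment as well, but it relies on the natural frequencies changing. We now consider steady frequencies and prove (v). Since $t_i^{n+1}-t_i^n=P_i^n(1-h_i^n)$, Eq.~(\ref{freq}) makes each period a running average of the oscillator's own cycle lengths:
\begin{equation}
(n+n_0)P_i^n=n_0P_i^0+t_i^n-t_i^0.
\label{average}
\end{equation}

The periods never increase, and we first check that they remain at least $1$. Suppose this holds through round $n$, so that (i) applies to these rounds. An oscillator that makes no advance has a cycle of length at least $1$. One that does advance is reset to a phase of at most $\tau$, at a time no earlier than $\min_jt_j^n+\tau$. It then needs at least $1-\tau$ more time to fire. In both cases $t_i^{n+1}\ge\min_jt_j^n+1$, and hence $t_i^{n+1}\ge\min_jt_j^0+n+1$. Equation (\ref{average}) and the condition on $n_0$ give $P_i^{n+1}\ge1$.

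Thus (i) applies for all time, and any two oscillators fire within $D\tau$ of each other in each round. Each $P_i^n$ converges monotonically, and Eq.~(\ref{average}) gives $P_i^n-P_j^n=O(1/n)$. The periods therefore have a common limit $P\in[1,1+\rho]$.

Now measure time in units of $P$, replacing $y_i^n$ by $n-t_i^n/P$ and $b_{ji}$ by $b_{ji}/P$. The derivation of Eq.~(\ref{rec}) gives the same recursion with
\[
w_i^n\to0,\qquad|x_i^n-R_i(y^n)|\le U+\tau(1-1/P)+o(1).
\]
The last bound is eventually below $p/4$. The argument for upper limits then gives Eq.~(\ref{decay}) for every small $r>0$, so $\Psi_2^n\to0$. Returning to the original units, Eq.~(\ref{skew}) gives $\limsup s^n\le\Delta+Pe_2\le\Delta+4p$, which is Eq.~(\ref{flat}).

Finally, suppose that every delay equals $\tau$. In each round, the last oscillator to fire receives a signal at a phase of at most $\tau/P$, and so advances by at least $h(\tau-\tau/P)$. But the periods stay at least $1$, so Eq.~(\ref{freq}) implies $\sum_nh_i^n/(n+n_0+1)<\infty$ for each $i$. This forces $P=1$, and consequently $y^{n+1}=F(y^n)+o(1)$.

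For the staircase, $\min\{R,p\}\le h(R)\le R$ when $R\ge0$. Under $F$, an oscillator with the largest $y$ therefore stays put. Each of its neighbors either reaches it or gains at least $p$ per round, without passing it. So $M=D\lceil D\tau/p\rceil$ iterations of $F$ turn any $y^n$ into a constant vector. Since $y^{n+M}=F^M(y^n)+o(1)$, the skew tends to zero, and (v) is proved.

In summary, restricting an oscillator to the first anonymous signal of each cycle costs at most a constant factor in local precision, provided its resetting curve is suitably shaped. An affine response allows the skew to grow like $\sqrt D$, a strongly convex response reduces this to $\log D$, and a staircase attains the optimal dependence on diameter, jitter and frequency error together. Frequency adjustment cannot improve this order when frequencies wander freely, but it removes the dependence on diameter when they are steady. The constants have not been optimized. The results require neighbors to start within one delay of each other and frequencies to lie in a narrow band, and they do not address convergence from arbitrary phases or from the wide frequency range considered in \cite{Nishimura}.

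\end{document}
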